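# Diffusion Maps Normalization Breaks a Square-Root Barrier for Kernel Ridge Regression on Manifolds with Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the diffusion maps (DM) normalization does for kernel ridge regression (KRR) on a manifold with boundary, a question left open by Harlim, Huang and Song. Let $\eta$ be the ridge parameter relative to the largest eigenvalue of the Gram matrix. We prove that the worst-case uniform error of Gaussian KRR over smooth labels is at least $\eta^{1/2}$, up to logarithms, for every bandwidth and every training set. This order is sharp, and the obstruction is absent on closed manifolds. In contrast, the Markov form of DMKRR, which solves the DMKRR linear system with rescaled labels, has error $(1+o(1))\eta$ up to the boundary. This is optimal among all kernels, including the constant, and needs no boundary condition on the label. Finally, we show that the usual symmetric form of DMKRR attains error $\eta^{1-o(1)}$ on polynomial labels, but no power of $\eta$ over a whole smoothness class.

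## 1. Introduction

When labels are free of noise, the ridge parameter in KRR serves to control conditioning. A ridge equal to $\eta$ times the top eigenvalue bounds the condition number by $1+1/\eta$, and in practice $\eta$ cannot fall below machine precision. It is therefore natural to compare kernels by the accuracy they deliver at a given $\eta$.

The statistical theory of Gaussian KRR provides nearly minimax rates [8, 14, 16] when the ridge may be as small as needed. The standard argument compares the label with an element of the Reproducing Kernel Hilbert Space (RKHS), and gives a bias proportional to $\eta^{1/2}$. Saturation only rules out a bias below order $\eta$ [19]. Boundaries are known to degrade smoothing splines [21], and a Wiener–Hopf equation of the same form as KRR obeys the "$\sqrt\epsilon$ law" of radiative transfer [11]. Adcock, Huybrechs and Piret [1] observe that Gaussian approximation stagnates at a boundary, and repair it by adding centers outside the domain. That remedy is not directly available on an unknown manifold.

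A different approach is to normalize the kernel by the data. Rescaled interpolation does so to reproduce constants [5, 6], and [17] regresses on the eigenfunctions of a row-normalized kernel. The DM normalization [3] has improved on the Gaussian kernel in forecasting [13, 23]. Harlim, Huang and Song [15] analyze DMKRR on closed manifolds, where they prove a heat kernel limit and an oracle inequality that the Gaussian kernel also satisfies. Their experiments show gains of up to two orders of magnitude on manifolds with boundary, and none on the circle. They pose the mechanism behind this as an open problem.

In this paper, we identify a mechanism and prove sharp rates. To our knowledge, these are the first results that separate the two kernels.

- First, the Markov form of DMKRR returns $f/(1+\eta)$ plus a lower-order term, uniformly up to the boundary (Theorem 3.1). The result is deterministic and extends to domains with corners and to a class of fractal sets (Theorem 3.2).
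- Second, if there is a boundary, no bandwidth and no amount of data bring Gaussian KRR below $\eta^{1/2}$, up to logarithms (Theorem 4.1). The normalization thus doubles the number of correct digits. On Euclidean domains with uniform data, the barrier applies in the large-sample limit to every translation-invariant kernel (Theorem 4.2).
- Third, the symmetric form studied in [15] breaks the barrier for polynomial labels (Theorem 5.1), but not for general smooth labels (Theorem 5.2).

The mechanism is as follows. To learn $f$, a Gaussian kernel normalized by $w$ must write $fw$ as a combination of Gaussians centered on the manifold. We show that such combinations can be multiplied by smooth functions at almost no cost in their coefficients. So the task is cheap whenever $w$ is itself a kernel sum. For $w=1$ it is expensive: accuracy $\delta$ at a boundary requires coefficients of size nearly $1/\delta$.

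Section 2 fixes the notation. Sections 3, 4 and 5 treat the Markov form, the Gaussian kernel and the symmetric form. Section 6 gives a summary, and Appendix A contains the technical proofs.

## 2. Overview of the setting

Let $\mathcal M\subset\mathbb R^n$ be a compact $C^\infty$ submanifold of dimension $d\ge1$ with smooth, possibly empty, boundary. Extend it to an embedded $d$-manifold $\widetilde{\mathcal M}$ without boundary, and fix a compact neighborhood $\mathcal M'$ of $\mathcal M$ in $\widetilde{\mathcal M}$. If $\mathcal M$ is closed, all three coincide. Near each $y\in\mathcal M'$, the manifold is a graph over its tangent space,
$$Y_y(v)=y+v+O(|v|^2),\qquad v\in T_y\widetilde{\mathcal M}\cong\mathbb R^d,$$
with radius and derivative bounds uniform in $y$.

Let $X=\{x_1,\dots,x_N\}\subset\mathcal M$ have empirical measure $\mu_N$. All balls are Euclidean.

**Assumption 2.1.** For all $x\in\mathcal M$ and $h\le r\le1$, we have $a^{-1}r^d\le\mu_N(B(x,r))\le ar^d$.

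For i.i.d. samples whose density is bounded above and below, this holds with $h=C(\log N/N)^{1/d}$ and probability at least $1-N^{-2}$. To see this, apply Chernoff's inequality to a partition into cells of diameter at most $h/2$ and volume of order $h^d$. The assumption itself does not require independence.

Fix an integer $s\ge1$. The label class $\mathcal F_s$ consists of the $f\in C^s(\mathbb R^n)$ whose partial derivatives of orders $0,\dots,s$ are bounded by one. Unless stated otherwise, $c,C,p,\sigma_0$ are positive constants depending only on $\mathcal M,a,s$, and they may change from line to line. We write $\|\cdot\|_\infty$ for the supremum over $\mathcal M$, and
$$\sigma=\sqrt{2\epsilon},\qquad G(x,y)=e^{-|x-y|^2/4\epsilon}=e^{-|x-y|^2/2\sigma^2},\qquad \ell=1+\log(1/\eta),\quad 0<\eta\le1 .$$

### 2.1 The three estimators

For a positive semidefinite kernel $k$, put $Tu=\int k(\cdot,y)u(y)\,d\mu_N(y)$, and let $\|T\|>0$ be its norm on $L^2(\mu_N)$. KRR with relative ridge $\eta$ returns
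$$\hat f=T\,(T+\eta\|T\|)^{-1}f|_X .$$
We write $f^{\rm G}$ for this estimator when $k=G$. We write $f^{\rm DM}$ when $k$ is the DM kernel of [15],
$$k_{\epsilon,N}(x,y)=\frac{\hat k(x,y)}{\sqrt{\hat q(x)\hat q(y)}},\qquad \hat k(x,y)=\frac{G(x,y)}{q(x)q(y)},$$
where $q=\int G(\cdot,y)\,d\mu_N(y)$ and $\hat q=\int\hat k(\cdot,y)\,d\mu_N(y)$. In this case $\|T\|=1$, because $P=\hat q^{-1/2}T\hat q^{1/2}$ is the Markov operator of [3].

**Definition 2.1.** The *Markov form* of DMKRR is
$$f^{\rm Mk}=\hat q^{-1/2}\,(\hat q^{1/2}f)^{\rm DM}=P(P+\eta)^{-1}f|_X .$$

It uses the same kernel and the same matrix as $f^{\rm DM}$. For each estimator, let $\mathcal E=\sup_{f\in\mathcal F_s}\|f-\hat f\|_\infty$, with the corresponding superscript.

For any kernel, the residual of the label $1$ on $X$ is $\eta\|T\|(T+\eta\|T\|)^{-1}1$. By the spectral theorem its mean is at least $\eta/(1+\eta)$. Hence
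$$\mathcal E\ge\frac{\eta}{1+\eta}\qquad\text{for every kernel.}\tag{1}$$

### 2.2 A common representation

For a finite signed measure $\nu$, define
$$G\nu(y)=\int G(y,z)\,d\nu(z),\qquad E\nu(y)=\int e^{-|y-z|^2/4\sigma^2}d|\nu|(z),\qquad[\nu]=\sup_{z}|\nu|(B(z,\sigma)).$$
For every multi-index $\beta$,
$$\sigma^{|\beta|}|\partial^\beta G\nu|\le C_\beta E\nu\le C'_\beta[\nu].\tag{2}$$

Let $m=\min(\sigma,1)^{-d}\mu_N$. For a function $u$ on $X$, write $Gu=G(um)$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(m)$. Put
$$w_1=G1,\qquad w_2=G(1/w_1).$$
If Assumption 2.1 holds and $\sigma\ge h$, then $[m]\le C$, and $w_1,w_2$ lie in $[c,C]$ on $\mathcal M$. The operator norm $\|G\|$ lies between the extreme values of $w_1$ on $X$, so it also lies in $[c,C]$.

Since $\hat q$ is proportional to $w_2/w_1$, all three estimators have the form
$$\hat f=w^{-1}G(G+\eta D)^{-1}(wf),\qquad (w,D)=\begin{cases}(1,\ \|G\|)&\text{for }f^{\rm G},\\(\sqrt{w_1w_2},\ w_1w_2)&\text{for }f^{\rm DM},\\(w_2,\ w_1w_2)&\text{for }f^{\rm Mk}.\end{cases}$$
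For $x\in\mathcal M$, set $\lambda=(G+\eta D)^{-1}G(x,\cdot)|_X$ and define the *error functional* $\nu_x=\delta_x-\lambda m$. Then
$$f(x)-\hat f(x)=\frac1{w(x)}\int fw\,d\nu_x,\qquad G\nu_x=\eta D\lambda\ \text{ on }X.\tag{3}$$

## 3. Markov DMKRR has no boundary layer

The results of this section hold in the regime
$$C\ell^2h\le\sigma\le\min\{\sigma_0,\eta^{1/s}\}.\tag{4}$$

**Theorem 3.1.** *Under Assumption 2.1 and (4), every $f\in\mathcal F_s$ satisfies*
$$\Big\|f^{\rm Mk}-\frac f{1+\eta}\Big\|_\infty\le C\ell^p(\eta\sigma+\sigma^s).$$

**Remark 1.** The heat kernel limit does not account for this bound. Consider the large-sample limit of KRR on $[0,1]$ with uniform data, the Neumann heat kernel at time $\epsilon$, and the label $f(x)=x$. Every cosine mode of index $j\ge C\sqrt\ell/\sigma$ is damped by at least one half, and the odd modes have coefficients of order $j^{-2}$. The error is therefore at least $c(\sigma/\sqrt\ell)^{3/2}$. With $\eta=\sigma^s$, Theorem 3.1 gives $C\ell^p\sigma^s$ for any $s$.

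Sections 3.1 and 3.2 supply the intermediate results, and Section 3.3 proves the theorem. For $y\in\mathcal M'$ we use the scaled jet
$$\mathcal J\nu(y)=\max_{|\alpha|<s}\ \sigma^{|\alpha|}\,\big|\partial^\alpha(G\nu\circ Y_y)(0)\big| .$$

### 3.1 Localization of the error functional

We begin with a sampling inequality. It is proved in Appendix A.1 by the norming-set method [22, 24].

**Lemma 3.1.** *Under Assumption 2.1 and (4), for every finite signed measure $\nu$ and every $y\in\mathcal M$,*
$$\mathcal J\nu(y)\le C\ell^p\big(\|1_{B(y,2\sigma)}G\nu\|+\eta\,E\nu(y)\big).$$

The next proposition shows that $\nu_x$ is localized near $x$. It also shows that $\nu_x$ annihilates Gaussians to order $\eta$ if their centers lie in $\mathcal M$, and to order $\sqrt\eta$ otherwise.

**Proposition 3.1.** *Suppose that Assumption 2.1 and (4) hold, and that $c\le D\le C$. There is $R$ of order $\ell^{3/2}$ such that, with $\chi(y)=e^{-|y-x|/R\sigma}$,*

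1. *$\|\lambda\|\le C\ell^p$, and $E\nu_x\le C\ell^p\chi$ on $\mathbb R^n$;*
2. *$\mathcal J\nu_x\le C\ell^p\eta\,\chi$ on $\mathcal M$;*
3. *$\mathcal J\nu_x\le C\ell^p\min\{\sqrt\eta,\chi\}$ on $\mathcal M'$.*

A population analogue of the bound on $\|\lambda\|$, for the cube, is due to Dommel and Pichler [7]. For the decay we adapt the conjugation argument of Combes and Thomas [4].

*Proof.* Write $\nu=\nu_x$, and let $\mathcal H$ be the RKHS of $G$ on $\mathbb R^n$.

*Size.* By (3),
$$0\le\|G\nu\|_{\mathcal H}^2=\int G\nu\,d\nu=G\nu(x)-\eta\langle D\lambda,\lambda\rangle .$$
Since $E\nu(x)\le1+C\|\lambda\|$, Lemma 3.1 and (3) give $G\nu(x)\le C\ell^p\eta(1+\|\lambda\|)$. Therefore
$$\|\lambda\|\le C\ell^p,\qquad\|G\nu\|_{\mathcal H}\le C\ell^p\sqrt\eta.\tag{5}$$

*Decay.* Let $\Lambda=C_1\sqrt\ell$ with $C_1\ge1$. Take $\xi\in\mathbb R^n$ with $|\xi|=1/(\Lambda\sigma)$, and put $e_\xi(y)=e^{\xi\cdot(y-x)}$. For $Z\sim N(0,\sigma^{-2}I_n)$, completing the square gives
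$$\cosh(\xi\cdot u)\,e^{-|u|^2/2\sigma^2}=e^{\sigma^2|\xi|^2/2}\,\mathbb E\big[\cos(\sigma^2\xi\cdot Z)\,e^{iZ\cdot u}\big].$$
The cosine is negative only if $\sigma|Z|>\Lambda$. It is therefore always at least $-e^{(\sigma^2|Z|^2-\Lambda^2)/4}$. Moreover, $\mathbb E[e^{\sigma^2|Z|^2/4}e^{iZ\cdot u}]=2^{n/2}e^{-|u|^2/\sigma^2}$. For real $v$, these facts and Schur's test give
$$\begin{aligned}\langle v,e_\xi Ge_\xi^{-1}v\rangle&=\iint\cosh(\xi\cdot(y-z))\,G(y,z)\,v(y)v(z)\,dm\,dm\\&\ge-Ce^{-\Lambda^2/4}\iint e^{-|y-z|^2/\sigma^2}v(y)v(z)\,dm\,dm\ \ge\ -Ce^{-\Lambda^2/4}\|v\|^2 .\end{aligned}$$
For $C_1$ large, the quadratic form of $e_\xi Ge_\xi^{-1}+\eta D$ is thus at least $c\eta\|v\|^2$. This operator maps $e_\xi\lambda$ to $e_\xi G(x,\cdot)$, whose norm is bounded. Hence $\|e_\xi\lambda\|\le C/\eta$.

Taking $\xi$ along the $2n$ signed coordinate directions, we obtain
$$\big\|e^{|\cdot-x|/(\sqrt n\Lambda\sigma)}\lambda\big\|\le C/\eta .$$
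Set $R=2\sqrt n\Lambda\ell$. By Hölder's inequality and (5),
$$\|\chi^{-2}\lambda\|\le\|\lambda\|^{1-1/\ell}(C/\eta)^{1/\ell}\le C\ell^p.\tag{6}$$

*Conclusion.* Since $\|\chi\|^2\le CR^n$, (6) gives $\int\chi^{-1}d|\nu|\le C\ell^p$. Together with $e^{-|y-z|^2/4\sigma^2}\le C\chi(y)/\chi(z)$, this proves part 1. By (3) and (6), $\|1_{B(y,2\sigma)}G\nu\|\le C\ell^p\eta\chi(y)$, so Lemma 3.1 proves part 2. Finally, $\mathcal J\nu\le CE\nu$ by (2), and $\mathcal J\nu\le C\|G\nu\|_{\mathcal H}$ by the reproducing property for derivatives. This proves part 3. ∎

### 3.2 Multiplication by a smooth label

The key step trades multiplication of a Gaussian by $f$ for differentiation of its center along the manifold.

**Lemma 3.2.** *Let $\sigma\le\sigma_0$, $f\in\mathcal F_s$ and $\kappa\in\mathbb R$. For every finite signed measure $\nu$ on $\mathcal M$ and every $y\in\mathcal M'$,*
$$\big|G((f-\kappa)\nu)(y)\big|\le C\big(|f(y)-\kappa|+\sigma\big)\,\mathcal J\nu(y)+C\sigma^sE\nu(y).$$

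*Proof.* Put $t=\sigma^2$ and $Z_t(v)=(Y_y(tv)-y)/t$. This map is smooth in $(t,v)$, and $Z_0(v)=v$. For $z\in\mathbb R^n$,
$$G(z,Y_y(tv))=G(z,y)\exp\Big((z-y)\cdot Z_t(v)-\tfrac t2|Z_t(v)|^2\Big).$$
Differentiating at $v=0$ gives
$$\sigma^{2|\alpha|}\,\partial_v^\alpha G(z,Y_y(v))\big|_{v=0}=p_\alpha(z-y)\,G(z,y).$$
Here $p_\alpha$ is a polynomial of degree at most $|\alpha|$, and $p_0=1$. The coefficients of $p_\alpha$ differ by $O(\sigma^2)$ from those of the monomial of exponent $\alpha$ in the tangential coordinates.

It follows that the Taylor polynomials of degree $s-1$ of the functions $u\mapsto p_\alpha(Y_y(u)-y)$, $|\alpha|<s$, equal $u^\alpha+O(\sigma^2)$. For small $\sigma_0$ they form a uniformly well-conditioned basis. Hence there are bounded numbers $f_\alpha$, with $f_0=f(y)+O(\sigma^2)$, such that $f-\sum f_\alpha p_\alpha(\cdot-y)$ vanishes to order $s$ at $y$ along $\widetilde{\mathcal M}$.

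This difference is $O(|z-y|^s)$ for all $z\in\mathcal M$, by Taylor's theorem inside the chart and by boundedness outside it. Thus, for $z\in\mathcal M$,
$$f(z)G(z,y)=\sum_{|\alpha|<s}f_\alpha\,\sigma^{2|\alpha|}\,\partial_v^\alpha G(z,Y_y(v))\big|_{v=0}+O\big(\sigma^se^{-|z-y|^2/4\sigma^2}\big).$$
Subtract $\kappa G(z,y)$ and integrate against $\nu$. ∎

### 3.3 Proof of Theorem 3.1

The normalizer is a kernel sum: $w_2=G\rho$, where $\rho=m/w_1$ is supported in $\mathcal M$ and $[\rho]\le C$. Since $P1=1$, the label $1$ has error exactly $\eta/(1+\eta)$. Apply (3) to $f-f(x)$ and use the symmetry of $G$:
$$\frac{f(x)}{1+\eta}-f^{\rm Mk}(x)=\frac1{w_2(x)}\int(f-f(x))\,G\rho\,d\nu_x=\frac1{w_2(x)}\int G\big((f-f(x))\nu_x\big)\,d\rho .$$
By Lemma 3.2 and parts 1 and 2 of Proposition 3.1, the absolute value of this expression is at most
$$C\ell^p\int\big((|y-x|+\sigma)\eta+\sigma^s\big)\chi(y)\,d\rho(y)\le C\ell^pR^{n+1}(\eta\sigma+\sigma^s).\qquad∎$$

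### 3.4 Corners and fractal supports

Smoothness of the boundary was used only in Lemma 3.1. Replacing that lemma gives the following extension, proved in Appendix A.2.

**Theorem 3.2.** *Let $X\subset\mathcal A\subset\mathcal M$ with $\mathcal A$ compact, and let $d-1<d_*\le d$. Suppose that*
$$a^{-1}r^{d_*}\le\mu_N(B(x,r))\le ar^{d_*}\qquad\text{for all }x\in\mathcal A,\ h\le r\le1.$$
*For each $\theta>0$ there is $C_\theta$ such that, if $C_\theta\eta^{-\theta}h\le\sigma\le\min\{\sigma_0,\eta^{1/s}\}$, then*
$$\sup_{\mathcal A}\Big|f^{\rm Mk}-\frac f{1+\eta}\Big|\le C_\theta\,\eta^{-p\theta}(\eta\sigma+\sigma^s)\qquad\text{for all }f\in\mathcal F_s .$$
*The constants may also depend on $d_*$, and $p$ does not depend on $\theta$.*

## 4. Gaussian kernel ridge regression analysis

**Theorem 4.1.**

*(a) If $\partial\mathcal M\ne\emptyset$, there are $c,p>0$, depending only on $\mathcal M$ and $s$, such that*
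$$\mathcal E^{\rm G}\ge c\,\ell^{-p}\sqrt\eta$$
*for every finite $X\subset\mathcal M$, every $\epsilon>0$ and every $\eta\in(0,1]$.*

*(b) Under Assumption 2.1 and (4), $\mathcal E^{\rm G}\le C\ell^p\sqrt\eta$. The error is at most $C\ell^p\eta$ at all points whose distance to $\partial\mathcal M$ exceeds $C\ell^{5/2}\sigma$, and everywhere if $\mathcal M$ is closed.*

Combining this with (1) and Theorem 3.1, and taking $\sigma=C\ell^2h$ for the upper bounds, gives the main comparison.

**Corollary 4.1.** *Let the data be i.i.d. with density bounded above and below. Let $\eta\to0$ with $\eta\ge N^{-s/d}(\log N)^{p}$, where $p$ is large enough. With probability at least $1-N^{-2}$,*
$$\inf_\epsilon\mathcal E^{\rm Mk}=(1+o(1))\,\eta,\qquad\inf_\epsilon\mathcal E^{\rm G}=\begin{cases}\eta^{1/2+o(1)}&\text{if }\partial\mathcal M\ne\emptyset,\\ \eta^{1+o(1)}&\text{if }\partial\mathcal M=\emptyset.\end{cases}$$

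**Remark 2.** The range of $\eta$ is optimal up to logarithms. A bump function supported in a ball without data shows that no method has worst-case error below $cN^{-s/d}$. To reach this rate in the presence of a boundary, Markov DMKRR needs $1/\eta\approx N^{s/d}$, whereas Gaussian KRR needs $1/\eta\approx N^{2s/d}$.

### 4.1 The cost of keeping the centers inside

The lower bound rests on a one-dimensional estimate. Let $g(t)=e^{-t^2/2}$. For small $\delta>0$, put $L=\log(1/\delta)$ and $S=\lceil L^4\rceil$.

**Lemma 4.1.** *Let $\omega=\sum_{j\le J}\omega_j^{(j)}$ be a sum of distributional derivatives of signed measures $\omega_j$ with compact support in $[0,\infty)$. Let $A$ be the sum of their total variations. If $|g*\omega-1|\le C_0\delta$ on $[0,S]$ and $\delta\le\delta_0$, then*
$$A\ge c\,\delta^{-1}L^{-2J-4}.$$
*Here $c$ and $\delta_0$ depend only on $J$ and $C_0$.*

*Proof.* We may assume that $A\le\delta^{-1}$. Put $u=g*\omega$ and $b=L^{-2}$.

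The function $u$ is entire and is bounded by $CA$ on $|\operatorname{Im}z|\le8$. On each interval $[i-1,i+2]$, $0\le i<S$, the function $u-1$ is therefore within $\delta$, in $C^J$ norm, of a Taylor polynomial of degree at most $CL$. This polynomial is $O(\delta)$ on $[i,i+1]$. Markov's inequality bounds its $j$th derivative there by $C(CL^2)^j\delta$ for all $j$. Taylor's formula extends these bounds a distance $b$ beyond the interval. Thus
$$|(u-1)^{(j)}|\le CL^{2J}\delta\quad\text{on }[-b,S],\qquad j\le J.\tag{7}$$
For $t\ge S$ we have $e^{-bt}\le e^{-L^2}$, while these derivatives are $O(\delta^{-1})$ everywhere. Hence, for $0\le\beta\le b$,
$$\big\langle\omega,e^{-bt}u(t-\beta)\big\rangle=I+O(AL^{2J}\delta),\qquad I:=\langle\omega,e^{-bt}\rangle .$$

Completing the square gives $g*(e^{-\beta t}\omega)=e^{\beta^2/2}e^{-\beta t}u(t-\beta)$. Therefore
$$F(\beta):=\big\langle e^{-(b-\beta)t}\omega,\ g*(e^{-\beta t}\omega)\big\rangle=e^{\beta^2/2}I+O(AL^{2J}\delta).$$
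Since $g$ is even, $F(0)=F(b)$. This forces $|I|\le Cb^{-2}AL^{2J}\delta$, and so
$$F(b/2)\le CAL^{2J+4}\delta .$$
On the other hand, $g$ is positive definite and $g(0)=1$. The Cauchy–Schwarz inequality and (7) give
$$F(b/2)\ge\big(g*(e^{-bt/2}\omega)\big)(0)^2=e^{b^2/4}u(-b/2)^2\ge\tfrac14 .$$
The last two displays prove the lemma. ∎

We now transfer this estimate to $\mathcal M$. Fix $x_0\in\partial\mathcal M$ with inward unit conormal $\mathbf n$, and let $\gamma(t)=Y_{x_0}(t\mathbf n)$. This curve lies in $\mathcal M$ for small $t\ge0$. The following result applies to any algorithm that uses Gaussians of a common width centered on $\mathcal M$.

**Proposition 4.1.** *Let $\theta>0$, and let $f\in C^\infty(\mathcal M)$ satisfy $f(x_0)\ne0$. There are $\delta_0,c,p>0$, depending on $\mathcal M,x_0,f,\theta$, with the following property. If $\delta\le\delta_0$, $\sigma\le\delta^\theta$, and $\nu$ is a signed measure on $\mathcal M$ with $\|G\nu-f\|_\infty\le\delta$, then*
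$$[\nu]\ge c\,\delta^{-1}L^{-p}.$$

*Proof.* Assume that $[\nu]\le\delta^{-1}$, and let $0\le t\le S$. Centers outside $B=B(x_0,3S\sigma)$ contribute $O(\delta^{-1}e^{-S^2/4})$ to $G\nu(\gamma(\sigma t))$.

For $y\in\mathcal M\cap B$, put $z=(y-x_0)/\sigma$ and $t_y=\max(z\cdot\mathbf n,0)\in[0,3S]$. Smoothness of the boundary gives $z\cdot\mathbf n\ge-C\sigma S^2$. Write $\gamma(\sigma t)=x_0+\sigma(t\mathbf n+\zeta(t))$, so that $\zeta=O(\sigma S^2)$. Then
$$G(\gamma(\sigma t),y)=g(t-t_y)\,e^{-|z-t_y\mathbf n|^2/2}\,e^{-V_y(t)},$$
where
$$V_y(t)=(t-t_y)(t_y-z\cdot\mathbf n)+\zeta(t)\cdot(t\mathbf n-z)+\tfrac12|\zeta(t)|^2=O(\sigma S^3).$$

Fix an integer $K\ge3/\theta$. Replace $\zeta$, the exponential of $-V_y$, and $1/f(\gamma(\sigma t))$ by their Taylor polynomials of degree $K$. This yields
$$\frac{G(\gamma(\sigma t),y)}{f(\gamma(\sigma t))}=Q_y(t)\,g(t-t_y)+O\big((\sigma S^3)^K\big),$$
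where $Q_y$ is a polynomial of degree at most $J=J(K)$ that is bounded by $C$ on $[0,S]$. Since its degree is fixed, $Q_y$ is also bounded on $[0,4S]$, and so are its Taylor coefficients at $t_y$. Expanding in Hermite polynomials gives
$$Q_y(t)\,g(t-t_y)=\sum_{j\le J}c_j(y)\,g^{(j)}(t-t_y),\qquad|c_j|\le C .$$

Let $\omega_j$ be the image of $c_j\nu|_B$ under $y\mapsto t_y$. The total variations of these measures sum to $A\le CS^n[\nu]$. The accumulated error is
$$O\big(S^n\delta^{-1}(\sigma S^3)^K+\delta^{-1}e^{-S^2/4}\big)=O(\delta).$$
Hence $|g*\omega-1|\le C\delta$ on $[0,S]$, and Lemma 4.1 completes the proof. ∎

Large bandwidths fail for a simpler reason, shown in Appendix A.3.

**Lemma 4.2.** *Let $\partial\mathcal M\neq\emptyset$ and $0<\theta\le1$. If $\eta\le\eta_0(\theta)$ and $\sigma\ge\eta^{\theta/2s}$, then $\mathcal E^{\rm G}\ge c\eta^\theta$ for every $X$. The same bound holds for $\mathcal E^{\rm DM}$ under Assumption 2.1 with $\sigma\ge h$.*

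### 4.2 Proof of Theorem 4.1

(a) Let $\mathbf G$ be the Gram matrix of $G$ on $X$, and let $r=f-f^{\rm G}$. The normal equations state that $f^{\rm G}=G\nu$ with
$$\nu=\frac1{\eta\|\mathbf G\|}\sum_jr(x_j)\,\delta_{x_j}.$$
Entries of $\mathbf G$ between points of one $\sigma$-ball are at least $e^{-2}$. So $\|\mathbf G\|\ge e^{-2}\,\#(X\cap B(z,\sigma))$ for every $z$, and
$$[\nu]\le e^2\|r\|_\infty/\eta.\tag{8}$$

Put $\delta=2\mathcal E^{\rm G}$. By (1), $\delta\ge\eta$, so we may assume that $\eta$ is small and $\delta\le\sqrt\eta$. If $\sigma\ge\eta^{1/4s}$, apply Lemma 4.2 with $\theta=1/2$. Otherwise $\sigma\le\delta^{1/4s}$, and Proposition 4.1 with $f=1$ and (8) give $\delta/\eta\ge c\delta^{-1}\ell^{-p}$. This is the claim.

(b) Let $\phi\ge0$ be a smooth cutoff on $\widetilde{\mathcal M}$, supported in $\mathcal M'$ and equal to one near $\mathcal M$. Put $\rho=\sigma^{-d}\phi\,\mathrm{Vol}$.

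Near $\mathcal M$, the restriction of $G\rho$ to $\widetilde{\mathcal M}$ is bounded below, and its derivatives of each order are bounded uniformly in $\sigma$. To see this, work in a fixed chart $Y$ at the point $Y(u)$ and substitute $y=Y(u+\sigma v)$. The exponent $|Y(u+\sigma v)-Y(u)|^2/2\sigma^2$ is comparable to $|v|^2$, and its $u$-derivatives are $O(|v|^2)$. The part of the integral outside the chart is exponentially small.

Thus $f=Cf_1G\rho$ on $\mathcal M$ for some $f_1\in\mathcal F_s$. By (3), Lemma 3.2 with $\kappa=0$, and Proposition 3.1,
$$|f(x)-f^{\rm G}(x)|=C\Big|\int G(f_1\nu_x)\,d\rho\Big|\le C\ell^p\Big(\eta+\int_{\mathcal M'\setminus\mathcal M}\min\{\sqrt\eta,\chi\}\,d\rho\Big).$$
The last integral is at most $C(R\ell)^n\sqrt\eta$, and it vanishes if $\mathcal M$ is closed. If $\operatorname{dist}(x,\partial\mathcal M)\ge CR\ell\sigma$, then $\chi\le\eta\chi^{1/2}$ on its domain, so it is at most $CR^n\eta$. ∎

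### 4.3 All translation-invariant kernels

On a Euclidean domain, the barrier follows from an exact identity. It is an analogue, for bounded domains, of the quadratic identities used on the half-line in radiative transfer [11].

**Theorem 4.2.** *Let $d=n$, and let $k(x,y)=\kappa(x-y)$ be positive semidefinite, with $\kappa\in C^1$ nonzero. Define KRR with any probability measure $\mu$ on $\mathcal M$ in place of $\mu_N$. Let $r_0$ and $r_1$ be the residuals $f-\hat f$ for the label $1$ and for the first coordinate function. Then*
$$\int\partial_1(r_0r_1)\,d\mu=\int r_0\,d\mu\ge\frac\eta{1+\eta}.\tag{9}$$
*In particular, if $\mu$ is uniform,*
$$\|r_0\|_\infty\|r_1\|_\infty\ge\frac{\mathrm{Vol}(\mathcal M)}{\mathrm{Area}(\partial\mathcal M)}\cdot\frac\eta{1+\eta}.$$
*The last inequality also holds when $\kappa$ is merely continuous.*

*Proof.* The two fits are $\hat f_i=\kappa*(r_i\mu)/(\eta\|T\|)$. Since $\partial_1\kappa$ is odd,
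$$\int(r_0\,\partial_1\hat f_1+r_1\,\partial_1\hat f_0)\,d\mu=0 .$$
Substituting $\partial_1\hat f_1=1-\partial_1r_1$ and $\partial_1\hat f_0=-\partial_1r_0$ gives the identity in (9). The inequality follows as in (1), and the divergence theorem gives the second claim.

For continuous $\kappa$, convolve with narrow Gaussian densities. This preserves positive semidefiniteness, and the kernels and residuals converge uniformly on $\mathcal M$. ∎

**Remark 3.** For the Gaussian kernel, these two labels also exhibit the barrier on every finite $X$. Let $\delta$ be the larger of their errors, and assume that $\delta\le\sqrt\eta$. If $\sigma\le\eta^\theta$, the argument for Theorem 4.1(a) applies. If $\sigma>\eta^\theta$, then (2) and (8) give $\|r_i\|_{C^K}\le C\eta^{-1-\theta K}$. Interpolation between $C^0$ and $C^K$, together with (9), gives $\eta\le C\delta^{2-1/K}\eta^{-\theta-1/K}$. Since $\theta$ and $K$ are arbitrary, $\delta\ge\eta^{1/2+o(1)}$ uniformly in $X$ and $\epsilon$.

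## 5. Symmetric DMKRR analysis

The symmetric form divides by $\sqrt{w_1w_2}$, the geometric mean of two kernel sums. We show that this is nearly as good as a kernel sum at large bandwidths, but not at small ones.

### 5.1 Polynomial labels

**Theorem 5.1.** *Let $f$ be a polynomial of degree $j_0$ in the ambient coordinates, and let $K\ge j_0$ be an integer. There are $h_0,\eta_0,C>0$, depending on $\mathcal M,a,f,K$, with the following property. If Assumption 2.1 holds with $h\le h_0$, and if $\eta\le\eta_0$ and $\sigma^{-2}=\eta^{1/(K+1)}$, then*
$$\|f-f^{\rm DM}\|_\infty\le C\eta^{1-j_0/(K+1)}.$$

With Remark 3, this separates the two estimators compared in [15] when both bandwidths are tuned. On affine labels over a Euclidean domain, DMKRR achieves any exponent below $1$, and Gaussian KRR achieves none above $1/2$. The proof uses a grading by degree, as in the flat-limit analysis of [2].

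*Proof.* Let $t=\sigma^{-2}\le1$, so that $m=\mu_N$. Then $w_i(x)=e^{-t|x|^2/2}W_i(tx)$, where $W_i$ is the Laplace transform of a positive measure on $\mathcal M$ with mass in $[c,C]$. On bounded sets, $W=\sqrt{W_1W_2}$ is bounded below and has uniformly bounded derivatives of each order. The Gaussian envelopes cancel:
$$k_{\epsilon,N}(x,y)=\frac{e^{t\,x\cdot y}}{W(tx)W(ty)}.$$

Let $\mathcal V_j$ be the space of restrictions to $\mathcal M$ of polynomials of degree at most $j$. The unit ball of $\mathcal V_K$ is uniformly Lipschitz. So, for small $h_0$, the $L^2(\mu_N)$ norm and the supremum norm are uniformly equivalent on $\mathcal V_K$.

Choose a basis $\psi_i$ of $\mathcal V_K$, with degrees $d_i$, such that the $\psi_i$ with $d_i\le j$ span $\mathcal V_j$. For $j\le K$ and $x,y\in\mathcal M$,
$$\frac{(x\cdot y)^j}{j!}=\sum_{|\alpha|=j}\frac{x^\alpha y^\alpha}{\alpha!}=\sum_{d_i,d_l\le j}A^{(j)}_{il}\,\psi_i(x)\psi_l(y).$$
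The block $d_i=d_l=j$ of $A^{(j)}$ is positive definite, because the monomials of degree $j$ span $\mathcal V_j/\mathcal V_{j-1}$. Summing over $j$ gives
$$e^{t\,x\cdot y}=\sum_{i,l}t^{d_i}\psi_i(x)B_{il}(t)\psi_l(y)+O(t^{K+1}),\qquad B_{il}(t)=\sum_{j=\max(d_i,d_l)}^Kt^{j-d_i}A^{(j)}_{il}.$$
The matrix $B(0)$ is block triangular with invertible diagonal blocks. Hence $B(t)^{-1}$ is bounded for small $t$.

Put $\delta=t^{K+1-j_0}=\eta t^{-j_0}$. In the Taylor expansion of $f(x)W(tx)$, the term of order $t^j$ has degree at most $j_0+j$. Therefore
$$f(x)W(tx)=\sum_ia_it^{d_i}\psi_i(x)+O(\delta),\qquad|a_i|\le Ct^{-j_0}.\tag{10}$$
Choose $v\in\mathcal V_K$ whose moments $\langle\psi_l,v\rangle$ form the vector $B(t)^{-1}(a_i)$, and put $u=vW(t\,\cdot)$. Then $\|u\|\le Ct^{-j_0}$ and $\|f-Tu\|_\infty\le C\delta$. The residual $r=f-f^{\rm DM}$ equals $\eta(T+\eta)^{-1}f$ on $X$, so
$$\|r\|\le\eta\|u\|+\|f-Tu\|\le C\delta .$$

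Finally, $f^{\rm DM}=Tr/\eta$. Thus $W(t\,\cdot)f^{\rm DM}$ is uniformly within $Ct^{K+1}\delta/\eta=C\delta$ of $\mathcal V_K$. By (10), the same is true of $W(t\,\cdot)r$. Equivalence of the two norms on $\mathcal V_K$ now gives $\|r\|_\infty\le C\delta$. ∎

### 5.2 General smooth labels

**Theorem 5.2.** *Let $\partial\mathcal M\ne\emptyset$, and let $x_1,x_2,\dots$ be i.i.d. with a continuous positive density. Let $\eta_N\to0$ and $\sigma_N$ be deterministic, with $N\sigma_N^d/\log N\to\infty$. Almost surely, for every $\theta>0$, we have $\mathcal E^{\rm DM}\ge\eta_N^\theta$ for all large $N$.*

The obstruction lies in the boundary profiles of $w_1$ and $w_2$. With $\varphi$ the standard normal density, these are the entire functions
$$\Phi(z)=\int_0^\infty\varphi(z-t)\,dt,\qquad\Xi(z)=\int_0^\infty\frac{\varphi(z-t)}{\Phi(t)}\,dt .$$

**Lemma 5.1.** *The product $\Phi\,\Xi$ is not the square of an entire function.*

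The proof is in Appendix A.4.

*Proof of Theorem 5.2.* Almost surely, Assumption 2.1 holds with $h\le\sigma$ for all large $N$. By Bernstein's inequality and the Borel–Cantelli lemma, we also have, almost surely,
$$\sigma^{-d}\int\psi\big((y-x_0)/\sigma\big)\,d(\mu_N-\mu)(y)\to0$$
for all $\psi$ in a countable dense subset of $C_c(\mathbb R^n)$. Here $\mu$ is the sampling law.

Suppose that $\mathcal E^{\rm DM}<\eta^\theta$ along a subsequence, where $\theta\le1$. Lemma 4.2, applied with $\theta/2$, shows that eventually $\sigma\le\eta^{\theta/4s}$ along it. The images of $m$ under $y\mapsto b_y=(y-x_0)/\sigma$ then converge vaguely to a multiple of Lebesgue measure on the tangent half-space at $x_0$. Their masses on unit balls are uniformly bounded.

Let $Q_N(z)$ be the Taylor polynomial of $(\gamma(\sigma z)-x_0)/\sigma$ of a fixed degree $K\ge8s/\theta$. Then $Q_N(z)\to z\mathbf n$ locally uniformly on $\mathbb C$. For a measure $\nu$ on $\mathcal M$, define the entire function
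$$H_\nu(z)=\int\exp\Big(-\tfrac12(Q_N(z)-b_y)\cdot(Q_N(z)-b_y)\Big)\,d\nu(y).$$
It is bounded by $C_r[\nu]$ on $|z|\le r$. On $[0,1]$ it differs from $G\nu(\gamma(\sigma z))$ by $O(\sigma^K[\nu])$.

Vague convergence gives $H_m\to c_0\Phi$ locally uniformly, for some $c_0>0$. It also shows that $w_1(x_0+\sigma b)$ converges locally uniformly in $b$, with limit $c_0\Phi(b\cdot\mathbf n)$ on the half-space. Consequently $H_{m/w_1}\to\Xi$ locally uniformly.

The fit to the label $1$ is $G\nu/\sqrt{w_1w_2}$, where $\nu$ is $m$ times the residual divided by $\eta\sqrt{w_1w_2}$. Thus $[\nu]\le C/\eta$. The function
$$F_N=H_\nu^2-H_mH_{m/w_1}$$
is $O(\eta^\theta)$ on $[0,1]$ and is at most $C_r\eta^{-2}$ on $|z|\le r$. The two-constants theorem [20] gives
$$|F_N(z)|\le C_r\,\eta^{\theta\varpi-2(1-\varpi)},$$
where $\varpi$ is the harmonic measure of $[0,1]$ at $z$ in the slit disk of radius $r$. As $r\to\infty$, $\varpi\to1$ locally uniformly. So $F_N\to0$ locally uniformly.

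Hence $H_\nu^2\to c_0\Phi\,\Xi$, and the functions $H_\nu$ are locally bounded. Montel's theorem yields an entire square root of $\Phi\,\Xi$, contradicting Lemma 5.1. ∎

**Remark 4.** Theorem 5.2 is asymptotic, and the defect behind it is small. We have
$$\sqrt{\Phi\,\Xi}=\tfrac12(\Phi+\Xi)-\tfrac12\big(\sqrt\Xi-\sqrt\Phi\big)^2 .$$
The first term is a kernel sum. On $[0,\infty)$ the ratio $\Xi/\Phi$ decreases from $2\log2$ to $1$, so the second term is less than $1.4\%$ of the left-hand side.

The following estimate is only a heuristic. Fourier truncation suggests an error near $\exp(-b\sqrt{2\log(1/\eta)})$, where $b$ is the distance from the real axis to the zeros of $\Phi\,\Xi$. For $\Phi$ this distance is about $2.8$ [10]. At $\eta=10^{-16}$, any $b\in[2.5,2.8]$ gives roughly $10^{-10}$, against $\sqrt\eta=10^{-8}$. This is consistent with the gains reported in [15].

## 6. Summary

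At a fixed relative ridge $\eta$, a boundary halves the number of correct digits of Gaussian KRR, whatever the bandwidth and the data. Dividing by a kernel sum restores them, and the Markov form of DMKRR attains the smallest leading-order error available to any kernel. The symmetric form shares this gain on polynomial labels but loses it on general smooth ones. Rescaling the labels by $\hat q^{1/2}$ removes that loss without changing the matrix.

Some questions remain. We have not proved the size of the gain of the symmetric form at double precision, for which Remark 4 offers only a heuristic. Our results concern exact arithmetic, and the powers of $\ell$ are not optimized. Theorem 3.2 allows dependent data on certain fractal sets, but it bounds the regression error and does not address iterated forecasts.

## Appendix A. Mathematical proofs

### A.1 Proof of Lemma 3.1

*Polynomial approximation.* On the unit ball of $\mathbb R^d$, let $U(v)=G\nu(Y_y(\sigma v))$ and $Z(v)=(Y_y(\sigma v)-y)/\sigma$. The Taylor polynomial $Z_*$ of $Z$ of degree $s$ has bounded coefficients, and $\|Z-Z_*\|_{C^s}\le C\sigma^s\le C\eta$.

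For $b\in\mathbb R^n$, replacing $Z$ by $Z_*$ in $\exp(-\tfrac12(Z-b)\cdot(Z-b))$ costs at most $C\eta e^{-|b|^2/4}$ in $C^s$. The resulting function is entire and is bounded by $Ce^{-|b|^2/4}$ on the polydisk of radius $4$. By Cauchy's estimates, truncating its Taylor series at degree $J=\lceil2\ell\rceil$ costs at most $C2^{-J}e^{-|b|^2/4}$ in $C^s$. Take $b=(z-y)/\sigma$ and integrate against $d\nu(z)$. We obtain a polynomial $Q$ of degree at most $J$ with
$$\|U-Q\|_{C^s}\le C\eta\,E\nu(y).\tag{11}$$

*Norming.* Since the boundary is smooth, there is a convex cone with vertex $0$ and fixed aperture whose intersection $\Gamma$ with the closed unit ball satisfies $Y_y(\sigma\Gamma)\subset\mathcal M$. Markov's inequality for convex bodies [25] states that
$$\max_\Gamma|\nabla Q|\le\frac{4J^2}{\operatorname{width}(\Gamma)}\max_\Gamma|Q| .$$
Shrinking $\Gamma$ toward a maximum point of $|Q|$, we find a ball $B(v',cJ^{-2})\subset\Gamma$ on which $|Q|\ge\frac12\max_\Gamma|Q|$.

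The data points within distance $c\sigma J^{-2}$ of $Y_y(\sigma v')$ lie in $B(y,2\sigma)$, and their coordinates lie in that ball. By (4) and Assumption 2.1, their $m$-measure is at least $cJ^{-2d}$. Averaging over these points and using (11) gives
$$\max_\Gamma|Q|\le CJ^d\|1_{B(y,2\sigma)}G\nu\|+C\eta\,E\nu(y).$$
Repeated use of Markov's inequality gives $|\partial^\alpha Q(0)|\le CJ^{2|\alpha|}\max_\Gamma|Q|$. A second use of (11) finishes the proof. ∎

### A.2 Proof of Theorem 3.2

Use $m=\sigma^{-d_*}\mu_N$. The bounds of Section 2.2 then hold on $\mathcal A$. Fix $y\in\mathcal A$, and put $r=\eta^\theta$ and $J=\max\{s,\lceil1/\theta\rceil\}$. By (2), the function $U(v)=G\nu(Y_y(r\sigma v))$ is within $C\eta E\nu(y)$ of its Taylor polynomial $Q$ of degree $J$ on the unit ball.

Let $\pi$ be the empirical probability measure of the $v$-coordinates of $X\cap B(y,r\sigma)$. We claim that, if $h/(r\sigma)$ is small enough, the coefficients of any polynomial of degree at most $J$ are bounded by $C$ times its $L^2(\pi)$ norm. This is a discrete form of a known property of regular sets of dimension greater than $d-1$ [12].

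To prove it, note that $\pi(B(v,t))\le Ct^{d_*}$ for $t\ge h/(r\sigma)$. If the claim failed, compactness would give a probability measure that obeys this bound for all $t>0$ and is supported in the zero set of a nonzero polynomial. That zero set has Hausdorff dimension at most $d-1<d_*$, contradicting the mass distribution principle [9].

Applying the claim to $Q$ gives
$$r^s\,\mathcal J\nu(y)\le C\big(r^{-d_*/2}\|1_{B(y,2\sigma)}G\nu\|+\eta E\nu(y)\big).$$
This is Lemma 3.1 on $\mathcal A$, with $\eta^{-(s+d)\theta}$ in place of $\ell^p$. Lemma 3.2 is unaffected, and $\ell\le C_\theta\eta^{-\theta}$. The proofs of Proposition 3.1 and Theorem 3.1 now apply with $x\in\mathcal A$ and with part 2 of the proposition restricted to $\mathcal A$. ∎

### A.3 Proof of Lemma 4.2

Put $t=\eta^{\theta/s}$, so that $\min(\sigma,1)\ge t^{1/2}$. Consider the label
$$f(x)=(t/\pi)^s\cos\big(\pi(x-x_0)\cdot\mathbf n/t\big)\in\mathcal F_s ,$$
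and suppose that $\|f-\hat f\|_\infty\le\frac12(t/\pi)^s$.

Both estimators have the form $\hat f=G\nu/w$ with $[\nu]\le Ct^s/\eta$. For the Gaussian kernel this is (8). For the DM kernel, $\nu=(f-\hat f)\,m/(\eta w)$. By (2), applied also to $w_1$ and $w_2$,
$$|(\hat f\circ\gamma)^{(K)}|\le C_K\,t^{s-K/2}/\eta .$$
So the $K$th finite difference of $\hat f\circ\gamma$ with step $t$ is at most $C_Kt^{s+K/2}/\eta$ in absolute value.

On the other hand, $f(\gamma(jt))=(-1)^j(t/\pi)^s$, so the same difference is at least $2^{K-1}(t/\pi)^s$ in absolute value. For $K>2s/\theta$ and small $\eta$, these bounds are incompatible. Hence the error exceeds $\frac12\pi^{-s}\eta^\theta$. ∎

### A.4 Proof of Lemma 5.1

The zeros of $\Phi$ are simple, because $\Phi'=\varphi$ never vanishes. If $\Phi\,\Xi$ were a square, $\Xi$ would vanish at each of them, and $F=\Xi/\Phi$ would be entire. An entire quotient of entire functions of order at most two has order at most two [18].

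For $\operatorname{Re}z\le0$, two integrations by parts give
$$\frac{\Phi(z)}{\varphi(z)}=\int_0^\infty e^{zt-t^2/2}\,dt=-\frac1z+O(|z|^{-2}),\qquad\frac{\Xi(z)}{\varphi(z)}=-\frac2z+O(|z|^{-2}).$$
So $F\to2$ at infinity in this half-plane.

Now let $z=u+iv$ with $|\arg z|\le\pi/8$. Since $0\le1/\Phi(t)-1\le e^{-t^2/2}$ for $t\ge0$,
$$|\Phi(z)-1|\le e^{(v^2-u^2)/2},\qquad|\Xi(z)-\Phi(z)|\le e^{v^2/2-u^2/4}.$$
So $F\to1$ at infinity in this sector.

The two remaining sectors have opening $3\pi/8<\pi/2$, and $F$ is bounded on their edges. By the Phragmén–Lindelöf theorem, $F$ is bounded in them as well. Liouville's theorem makes $F$ constant, which contradicts the two different limits. ∎
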